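# How many overlapping data sets does it take to predict unobserved joint statistics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing, Faller and Vankadara judge a causal model by how well it predicts tests on variables that were never observed together. They show that the number of data sets needed is essentially at most the VC dimension, which is $O(n^2)$ for DAGs on $n$ variables. Their count credits each data set with a single test. We determine how far it can be lowered when each data set contains $m$ variables, chosen uniformly at random, and reports the outcome of every test on $r$ of them, with $r$ fixed.

For DAGs, $\Theta(n^2/(\epsilon^2m^2))$ data sets are necessary and sufficient to come within $\epsilon$ of the best DAG in expectation, provided that $n$ is large, $\epsilon$ is small and $m\le\epsilon^2n/\ln^5n$. The exponent does not depend on the order of the tests: it suffices that a typical *pair* of variables has been observed together a bounded number of times. For classes of VC dimension $h$, the worst case is $1+\max_{1\le j\le r}\min(h,n^j)/m^j$ data sets, up to factors polynomial in $\ln m$ and $1/\epsilon$. The optimal rule comes from a minimax argument, and we do not claim that it is efficient.

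In general, no uniform bound on the gap between training and test error can reach these numbers. For in-degree at most $d$, with $\ln^2n\le d\le\min(\sqrt n,n/m)$, a DAG can fit almost all observed tests and get almost all tests wrong until there are of order $nd/m$ data sets. Up to logarithms, this is $\min(d,m)$ times more than the optimal rule needs.

## 1 Introduction

Janzing et al. (2023), building on Janzing (2018), treat causal discovery as supervised learning. An input is a tuple of variables, its label is the outcome of a statistical test, and a causal model is a classifier. Their Theorem 1 bounds the test error by the training error plus a term of order $\sqrt{h\ln k/k}$, where $h$ is the VC dimension of the model class and $k$ is the number of data sets.

In the application that motivates this view, a data set is a study that measures many variables. A study of $m$ variables supports about $m^3$ tests of the form $X\perp Y\mid Z$. These tests share variables and samples, so they are not independent training points. We ask how many training points such a study is worth.

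### 1.1 What is one data set worth?

Two answers are readily available. A data set contains $\lfloor m/r\rfloor$ disjoint $r$-tuples, which behave like independent training points, so about $h/m$ data sets suffice. Alternatively, after about $(n/m)^r$ data sets most tuples have been observed and no causal model is needed. For DAGs, neither answer is the right one.

**Example 1 (tests with one conditioning variable).** Let $r=3$ and $m=n^{2/3}$, and fix a small accuracy. Counting one test per data set asks for $n^2$ data sets, and counting disjoint tests asks for $n^{4/3}$. Observing most triples takes $n$. We show that the true number is $\Theta(n^{2/3})$. At that point only a fraction $O(n^{-1/3})$ of the triples has been observed.

### 1.2 Our contributions

Throughout, the variable sets and the test tuple are uniformly random, $r$ is fixed, and the learner sees test outcomes rather than raw samples. The lower bounds assume large $n$ and small $\epsilon$.

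(a) We show that DAGs of in-degree at most $d$ require $\Omega(\epsilon^{-2}(n/m+nd/m^2))$ data sets, whatever the learning rule. For constant $\epsilon$ this holds even with perfect tests. In particular, the quadratic count of Janzing et al. cannot be improved in their own setting $m=r$. We also give a lower bound for every VC dimension. (Section 3.)

(b) We match these bounds up to factors polynomial in $\ln n$ and $1/\epsilon$. For the class of all DAGs and $m\le\epsilon^2n/\ln^5n$, we match them up to a constant. No model has to be true, and the errors of the tests within a data set may be arbitrarily dependent. This is the main result. (Section 4.)

(c) We construct DAGs which show that bounds based on the training error cannot gain more than the factor $m$, up to logarithms, for $\ln^2n\le d\le\min(\sqrt n,n/m)$. In part of this range, a DAG that reproduces *every* observed test is wrong almost everywhere. (Section 5.)

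### 1.3 Related work

Predicting independences among variables that were not measured jointly goes back to integrative causal analysis (Tsamardinos et al., 2012). Faller et al. (2023) derive generalization across variable sets from algorithmic stability, and Schkoda et al. (2024) use such predictions for cross-validation.

The gain by a factor $m/r$ is the blocking argument of Hoeffding (1963). It underlies the VC bounds for relational data of Kuželka et al. (2018), and Wang et al. (2014) refine it for general networks of examples. We know of no earlier bound for general model classes that gains more than a factor of order $m$ before most tuples are covered. Coregliano and Malliaris (2024) characterize learnability from a single induced substructure, and Zhou et al. (2021) complete low-rank matrices from overlapping blocks. That learning can succeed where uniform convergence fails is known in other settings (Shalev-Shwartz et al., 2010).

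Our upper bound borrows from pseudorandomness. The designs and tables of Section 4.2 are those of Nisan and Wigderson (1994), read information-theoretically as in Trevisan (2001); Carmosino et al. (2016) used them for learning from queries. The idea of applying such a construction repeatedly to its own advice is due to Impagliazzo et al. (2006) and Ta-Shma et al. (2007). We combine it with an information bound in the style of Russo and Van Roy (2016) and an energy increment in the style of Frieze and Kannan (1999). The lower bounds of Section 3 use the method of Assouad (1983).

## 2 The formal setting

Let $V$ be a set of $n$ variables and let $2\le r\le m\le n$. Let $\mathcal T$ be the set of ordered $r$-tuples of distinct variables. The positive constants $c,C,n_0,\epsilon_0$ depend only on $r$ unless stated otherwise. Information is measured in nats.

### 2.1 Models

**Definition 1 (model class).** A model $M$ is given by its predictions $Q_M:\mathcal T\to\{-1,+1\}$. A model class $\mathcal M$ is a non-empty set of models.

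**Example 2 (DAGs).** Write a tuple as $(x,y,Z)$ with $|Z|=r-2$. For a DAG $G$ on $V$, let $Q_G(x,y,Z)=+1$ if $x$ and $y$ are d-connected given $Z$, and $-1$ otherwise. For $1\le d\le n$, let $\mathcal G_d$ be the class of DAGs with in-degree at most $d$, so that $\mathcal G_n$ contains all DAGs. Counting parent sets gives

$$\ln|\mathcal G_d|\le nd\ln(en/d).\tag{1}$$

In most of our constructions, d-separation takes a simple form.

**Lemma 1 (two-layer DAGs).** *Suppose that the nodes are divided into upper and lower ones, and that every arrow goes from an upper node to a lower node. Delete the upper nodes in $Z$ and the lower nodes outside $\{x,y\}\cup Z$. Then $x$ and $y$ are d-connected given $Z$ if and only if they are connected in the remaining skeleton.*

*Proof.* An inner upper node of a path is a non-collider, and an inner lower node is a collider without descendants. The path is open exactly when the former avoid $Z$ and the latter lie in $Z$. ∎

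### 2.2 Data sets with many variables

**Definition 2 (source and data set).** A source $\nu$ is a probability distribution on functions $F:\mathcal T\to\{-1,+1\}$. A data set consists of a uniformly random $m$-element set $S\subseteq V$ and the values of an independent $F\sim\nu$ on all tuples inside $S$. Different data sets are independent. The *noiseless source* of a model $M$ always returns $F=Q_M$.

One should think of $F$ as the outcomes that the tests would give on a fresh sample of all $n$ variables, of which a study sees only $m$. The noiseless source of a DAG describes perfect tests on a faithful distribution.

**Definition 3 (errors).** The test error of $M$ is $L_\nu(M)=\Pr[F(\tau)\ne Q_M(\tau)]$, for $F\sim\nu$ and an independent uniform $\tau\in\mathcal T$. The training error $\hat L(M)$ is the fraction of all outcomes reported in the data sets that $M$ gets wrong.

**Definition 4 (number of data sets needed).** A rule is a randomized map from $k$ data sets to a model $\hat M\in\mathcal M$. We write $k^*(\mathcal M,\epsilon)$ for the least $k$ for which some rule satisfies

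$$\mathbb E\,L_\nu(\hat M)\le\min_{M\in\mathcal M}L_\nu(M)+\epsilon\qquad\text{for every source }\nu.$$

For $m=r$ this is essentially the scenario of Janzing et al. (2023) with uniformly drawn tuples.

## 3 Lower bounds

All bounds in this section remain valid for rules that may output any function on $\mathcal T$, causal or not.

**Lemma 2 (hidden bits).** *Let $(T_\alpha)_{\alpha\in J}$ be disjoint sets that together contain at least a fraction $\beta$ of $\mathcal T$. Suppose that for each $B\in\{-1,+1\}^J$ the class $\mathcal M$ contains a model $M_B$ with $Q_{M_B}=B_\alpha$ on $T_\alpha$ for all $\alpha$. Suppose further that the restriction of $Q_{M_B}$ to an $m$-set $S$ depends only on the bits indexed by a set $J(S)$, and that $\Pr[\alpha\in J(S)]\le\theta$ for every $\alpha$.*

*(i) With $k\le1/(2\theta)$ data sets, every rule has expected test error at least $\beta/4$ on the noiseless source of some $M_B$.*

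*(ii) For $\epsilon\le\beta/16$, we have $k^*(\mathcal M,\epsilon)>\beta^2/(384\,\theta\epsilon^2)$.*

*Proof.* Draw $B$ uniformly.

(i) With probability at least $1/2$, a given $\alpha$ lies in none of the sets $J(S)$. The data are then independent of $B_\alpha$, so each tuple of $T_\alpha$ is mispredicted with probability $1/2$.

(ii) Let $\gamma=8\epsilon/\beta\le1/2$. Define a source $\nu_B$ as follows. Draw independent signs $B'_\alpha$ with mean $\gamma B_\alpha$, set $F=B'_\alpha$ on $T_\alpha$, and use independent fair coins elsewhere. Then $M_B$ is optimal. The excess error of any predictor is $\gamma$ times the fraction of $\mathcal T$ that lies in some $T_\alpha$ and is predicted differently from $B_\alpha$.

A set $S$ contains a tuple of $T_\alpha$ only if $\alpha\in J(S)$. Hence flipping $B_\alpha$ changes the law of one data set by a relative entropy of at most $\theta\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\theta\gamma^2$. For $k\le1/(6\theta\gamma^2)$, Pinsker's inequality shows that the two laws of the data have total variation distance at most $1/2$. Each tuple of $T_\alpha$ is therefore predicted differently from $B_\alpha$ with probability at least $1/4$. The expected excess error is at least $\gamma\beta/4=2\epsilon$. ∎

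### 3.1 DAGs

**Theorem 1 (lower bound for DAGs).** *For $n\ge n_0$, $\epsilon\le\epsilon_0$ and $1\le d\le n$,*

$$k^*(\mathcal G_d,\epsilon)\ge\frac c{\epsilon^2}\Big(\frac nm+\frac{nd}{m^2}\Big).$$

*Moreover, with at most $c(n/m+nd/m^2)$ data sets, every rule has expected test error at least $\epsilon_0$ on the noiseless source of some $G\in\mathcal G_d$.*

*Proof.* If $d\ge r+2$, set aside $r+1$ variables, called hubs, and let $p=\min(d-r-1,\lfloor n/4\rfloor)$. Otherwise use no hubs and let $p=1$. In both cases $p\ge cd$.

Split the other variables into a set $Y$ of size $\lfloor n/3\rfloor$ and a set $A$ of size at least $n/2$. Divide $A$ into groups $A_1,\dots,A_p$ of size at most $2n/p$, and choose a root $u_i\in A_i$ in each group. For signs $B_{i,y}$, with $i\le p$ and $y\in Y$, the DAG $G_B$ has the following arrows:

- from $u_i$ to every other member of $A_i$;
- from every hub to every $y\in Y$;
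- from $u_i$ to $y$ whenever $B_{i,y}=+1$.

It has in-degree at most $d$, and it has two layers, with the hubs and roots on top.

Let $T_{i,y}$ consist of the tuples $(x,y,Z)$ with $x\in A_i$ in which $x$ and all members of $Z$ are non-roots in $A$. There are at least $n/4$ such non-roots, so these sets cover a fraction $\beta\ge5^{-r}$ of $\mathcal T$ for large $n$. A non-root in $A$ has only one neighbour. By Lemma 1, the only possible open path is $x\leftarrow u_i\to y$, so $Q_{G_B}=B_{i,y}$ on $T_{i,y}$.

Now consider an arbitrary tuple $\tau$. By Lemma 1, the bit $B_{i,y}$ is irrelevant unless $y$ occurs in $\tau$. Suppose that there are hubs and that $\tau$ misses $A_i$. The neighbours of $u_i$ that survive the deletion then lie in $Y$, and they are already joined through a hub outside $\tau$. All such roots can thus be deleted without changing the outcome.

We may therefore let $J(S)$ consist of the pairs $(i,y)$ with $y\in S$ and, if there are hubs, $A_i\cap S\ne\emptyset$. Two given variables lie in $S$ with probability at most $(m/n)^2$. In both cases we obtain

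$$\theta=\min\Big(\frac mn,\frac{2m^2}{np}\Big),$$

and Lemma 2 gives both claims. ∎

### 3.2 Classes of given VC dimension

Define

$$\Lambda(h)=\max_{1\le j\le r}\frac{\min(h,n^j)}{m^j}.$$

**Theorem 2 (lower bound for given VC dimension).** *For $n\ge n_0$, $\epsilon\le\epsilon_0$ and $h\ge1$, some class of VC dimension at most $h$ has $k^*(\mathcal M,\epsilon)\ge c\Lambda(h)/\epsilon^2$.*

*Proof.* Let $j$ attain the maximum. Take disjoint sets $V_1,\dots,V_r$ of size $\lfloor n/r\rfloor$, and put $p=\min(\lfloor h^{1/j}\rfloor,\lfloor n/r\rfloor)$. Divide each of $V_1,\dots,V_j$ into $p$ groups of size at most $2n/p$.

For $\alpha\in\{1,\dots,p\}^j$, let $T_\alpha$ consist of the tuples in $V_1\times\dots\times V_r$ whose first $j$ entries lie in the groups named by $\alpha$. Let $Q_{M_B}$ equal $B_\alpha$ on $T_\alpha$ and $+1$ outside these sets. The class of all $M_B$ has VC dimension $p^j\le h$.

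Let $J(S)$ contain $\alpha$ if $S$ meets all $j$ groups named by $\alpha$. Lemma 2 applies with $\beta=(2r)^{-r}$ and $\theta=(2m/p)^j$. Since $p^j\ge(2r)^{-j}\min(h,n^j)$, the claim follows. ∎

## 4 Generalization bounds

**Theorem 3 (upper bound).** *For every model class $\mathcal M$, every $\epsilon\le1/2$ and every $j\in\{0,\dots,r-1\}$,*

$$k^*(\mathcal M,\epsilon)\le C\left(\frac{\ln|\mathcal M|}{\epsilon^2m^{j+1}}+\Big(\frac nm\Big)^j\,\frac{\ln^5m}{\epsilon^4}\right).$$

*If $\mathcal M$ has VC dimension at most $h$, where $h\ge1$, then $\ln|\mathcal M|$ may be replaced by $h\ln(1/\epsilon)$.*

The idea is as follows. Imagine an adviser who knows the source and names the best model. After many data sets, a further one carries little information about this advice. The advice is then of little help in predicting one test of a data set from its other tests. If these other tests overlap the first one in few variables, their outcomes can be tabulated in advance, and the table can serve as new advice. We make the advice shorter and shorter in this way, until real data sets can supply it.

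For $m<2r^2$, the bound with $\ln|\mathcal M|$ follows by minimizing the training error and applying Lemma 6 below, whose proof does not use this section. We therefore assume $m\ge2r^2$.

### 4.1 Reduction to a known prior

Extend every $F$ and every $Q_M$ to $V^r$ by the value $0$ on tuples with a repeated entry. Put

$$\langle g,g'\rangle=n^{-r}\sum_{\tau\in V^r}g(\tau)g'(\tau),\qquad f_\nu=\mathbb E_{F\sim\nu}F,\qquad\kappa=\frac{|\mathcal T|}{n^r}\ge\frac{r!}{r^r},$$

and let $\|\cdot\|$ be the associated norm. Then

$$L_\nu(M)=\frac12-\frac{\langle f_\nu,Q_M\rangle}{2\kappa}.\tag{2}$$

Let $K$ be the convex hull of the functions $Q_M$. By (2), we may identify a rule with a map $\mathcal A$ from the data to $K$, a point of $K$ being read as a random model. Define its regret by

$$\rho(\mathcal A,\nu)=\max_{M\in\mathcal M}\langle f_\nu,Q_M\rangle-\mathbb E\,\langle f_\nu,\mathcal A(\text{data})\rangle.$$

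We need a rule with regret at most $2\kappa\epsilon$ for all $\nu$.

**Lemma 3 (minimax).** *Fix $k$ and $\lambda$. Suppose that for every finitely supported prior on sources, some rule has average regret at most $\lambda$. Then some rule has regret at most $\lambda$ for every source.*

*Proof.* The data take finitely many values, so the rules form a compact polytope on which $\rho(\cdot,\nu)$ is affine. By von Neumann's minimax theorem, any finitely many of the closed sets $\{\mathcal A:\rho(\mathcal A,\nu)\le\lambda\}$ have a common point. By compactness, all of them do. ∎

From now on $\nu$ is drawn from a fixed, finitely supported prior. All random variables below take finitely many values.

**Definition 5 (predictor with advice).** A $(k,R)$-predictor is a $K$-valued function $\phi$ of two random variables $P$ and $\xi$. Here $P$ is computed from at most $k$ data sets and independent randomness, and the *advice* $\xi$ satisfies $I(\xi;\nu\mid P)\le R$. The *score* of $\phi$ is $\mathbb E\langle f_\nu,\phi\rangle$.

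### 4.2 Probes and hints

By Bertrand's postulate there is a prime $q$ with $m/(2r)<q\le m/r$, and in particular $q>r$. A *slot* is an element of $\{1,\dots,r\}\times\mathbb F_q$. A *type* is a pair of integers $(j,a)$ with $0\le j\le r-1$ and $1\le a\le q$.

The *blocks* of type $(j,a)$ are the polynomials $b$ over $\mathbb F_q$ of degree at most $j$ whose coefficient of degree $j$ lies in $\{0,\dots,a-1\}$. There are $aq^j$ of them, and we order them arbitrarily. Block $b$ occupies the $r$ slots $(i,b(i))$.

If $\omega$ assigns a variable to each slot, let $\omega_b\in V^r$ be the tuple in the slots of $b$. Let $\omega[b\leftarrow\tau]$ be the assignment obtained by overwriting these slots with $\tau\in V^r$.

**Definition 6 (probe and hint).** Draw $F\sim\nu$, an assignment $\omega$ with independent uniform entries, and a uniform block $b^*$, all independently.

- A *probe* consists of $\omega$ and the labels $F(\omega_b)$ of all blocks $b$.
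- A *hint* consists of $b^*$, $\omega$, and the table of the values $F(\omega[b^*\leftarrow\tau]_b)$ for all $b\ne b^*$ and all $\tau\in V^r$.

A probe can be computed from one data set. Draw an assignment with independent uniform entries, and map its at most $rq\le m$ distinct values into $S$ by a uniformly random injection. Since $S$ is uniform, the resulting assignment again has independent uniform entries, and all its labels are known.

For $j=0$ the blocks are disjoint, so a hint can be computed from a probe. For $j\ge1$ a hint is only a device of the proof. What matters is that it is short.

**Lemma 4 (size of a hint).** *Given $b^*$ and $\omega$, the table in a hint of type $(j,a)$ has entropy at most $2^ran^j$.*

*Proof.* For $b\ne b^*$, let $I$ be the set of $i\le r$ with $b(i)=b^*(i)$. Then $|I|\le j$, and $\omega[b^*\leftarrow\tau]_b$ depends on $\tau$ only through the entries indexed by $I$. It therefore takes at most $n^{|I|}$ values.

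By polynomial interpolation, exactly $aq^{j-|I|}$ blocks agree with $b^*$ on a given set $I$ with $|I|\le j$. The table is thus determined by the values of $F$ on at most

$$\sum_{|I|\le j}aq^{j-|I|}n^{|I|}\le2^ran^j$$

known tuples. Each of these values is a sign or a known zero. ∎

### 4.3 Exchanging advice for data sets

**Lemma 5 (exchange).** *Let $\phi$ be a $(k,R)$-predictor, let $(j,a)$ be a type, and let $\ell,s\ge1$ be integers. Then there is a $(k+\ell,\,2^rsan^j)$-predictor whose score is smaller than that of $\phi$ by at most*

$$\sqrt{\frac{2R}{\ell aq^j}}+\frac1{\sqrt s}.$$

*If $j=0$, it can be computed from $k+\ell+s$ data sets and independent randomness, without advice.*

*Proof.* Put $t=aq^j$. Take probes $D_1,\dots,D_\ell$ and hints $W_1,\dots,W_s$ of type $(j,a)$ which, given $\nu$, are independent of each other and of $(P,\xi)$. Define

$$\mathcal F_{u,v}=(P,D_1,\dots,D_u,W_1,\dots,W_v),\qquad\psi_{u,v}=\mathbb E[\phi\mid\mathcal F_{u,v}]\in K.$$

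For $0\le u<\ell$ and $0\le v<s$, let

$$I_{u,v}=I(D_{u+1};\xi\mid\mathcal F_{u,v}),\qquad\Delta_{u,v}=\mathbb E\|\psi_{u,v+1}-\psi_{u,v}\|^2.$$

We claim that

$$\mathbb E\langle f_\nu,\phi-\psi_{u,v}\rangle\le\sqrt{2I_{u,v}/t}+\sqrt{\Delta_{u,v}}.\tag{3}$$

Fix $u$ and $v$, and write $\mathcal F=\mathcal F_{u,v}$ and $w=\phi-\psi_{u,v}$. Then $w$ is a function of $(\mathcal F,\xi)$, and $\mathbb E\|w\|^2\le\mathbb E\|\phi\|^2\le1$.

**Step 1: the advice hardly helps within a probe.** Let $\omega$ and $Y_b=F(\omega_b)$ be the assignment and the labels of $D_{u+1}$. Given $(\nu,\xi,\mathcal F)$, the tuple $\omega_b$ is uniform on $V^r$ and independent of $F\sim\nu$. Hence, for every block $b$,

$$\mathbb E[Y_b\,w(\omega_b)]=\mathbb E\langle f_\nu,w\rangle,\qquad\mathbb E[w(\omega_b)^2]\le1.$$

Let $U_b=(\mathcal F,\omega,(Y_{b'})_{b'<b})$, and put

$$G_b=\mathbb E[Y_b\mid U_b],\qquad G'_b=\mathbb E[Y_b\mid U_b,\xi].$$

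Since $w(\omega_b)$ is a function of $(U_b,\xi)$, we have $\mathbb E[Y_bw(\omega_b)]=\mathbb E[G'_bw(\omega_b)]$. Pinsker's inequality and $|Y_b|\le1$ give

$$\mathbb E(G'_b-G_b)^2\le2I(Y_b;\xi\mid U_b).$$

By the chain rule, the right-hand sides sum over $b$ to at most $2I_{u,v}$. Averaging over $b$ and applying the Cauchy–Schwarz inequality yields

$$\mathbb E\langle f_\nu,w\rangle\le\frac1t\sum_b\mathbb E[G_b\,w(\omega_b)]+\sqrt{2I_{u,v}/t}.\tag{4}$$

**Step 2: a hint replaces the rest of the probe.** Write $G_b=\Gamma_b(\mathcal F,\omega,(Y_{b'})_{b'<b})$ for fixed functions $\Gamma_b$ with values in $[-1,1]$. Let $b^*,\tilde\omega,\tilde F$ be the random objects behind $W_{v+1}$, and abbreviate $\tilde\omega^\tau=\tilde\omega[b^*\leftarrow\tau]$. Define

$$g(\tau)=\Gamma_{b^*}\big(\mathcal F,\ \tilde\omega^\tau,\ (\tilde F(\tilde\omega^\tau_{b}))_{b<b^*}\big).$$

All labels used here are in the table of $W_{v+1}$, so the whole function $g$ is determined by $\mathcal F_{u,v+1}$.

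Let $\tau$ be uniform on $V^r$ and independent of everything else. Given $(b^*,\nu,\xi,\mathcal F)$, the pair $(\tilde\omega^\tau,\tilde F)$ has the same law as $(\omega,F)$, and $\tilde\omega^\tau_{b^*}=\tau$. Therefore

$$\frac1t\sum_b\mathbb E[G_b\,w(\omega_b)]=\mathbb E\langle g,w\rangle=\mathbb E\langle g,\psi_{u,v+1}-\psi_{u,v}\rangle\le\sqrt{\Delta_{u,v}}.$$

The second equality follows by conditioning on $\mathcal F_{u,v+1}$, and the inequality uses $\|g\|\le1$. Together with (4), this proves (3).

**Step 3: both terms are small on average.** For each $v$, the chain rule and the data processing inequality give

$$\sum_{u<\ell}I_{u,v}\le I(D_1,\dots,D_\ell,W_1,\dots,W_v;\xi\mid P)\le I(\nu;\xi\mid P)\le R.$$

For each $u$, the sequence $(\psi_{u,v})_v$ is a martingale in the unit ball. Its increments are orthogonal, so $\sum_{v<s}\Delta_{u,v}\le1$. Averaging (3) over $u$ and $v$ and using Jensen's inequality, we find a pair $(u,v)$ with

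$$\mathbb E\langle f_\nu,\phi-\psi_{u,v}\rangle\le\sqrt{2R/(\ell t)}+1/\sqrt s.$$

The new predictor is $\psi_{u,v}$, with $P'=(P,D_1,\dots,D_u)$ and advice $\xi'=(W_1,\dots,W_v)$. The blocks and assignments in the hints are independent of $(\nu,P')$, so Lemma 4 gives $I(\xi';\nu\mid P')\le2^rsan^j$. If $j=0$, each hint can be computed from one more data set. ∎

*Proof of Theorem 3.* Start with the $(0,\ln|\mathcal M|)$-predictor whose advice names a best model for $\nu$. Its score is $\mathbb E\max_M\langle f_\nu,Q_M\rangle$. Apply Lemma 5 successively with the types

$$(j,q),\ (j,\lceil q/2\rceil),\ \dots,\ (j,2),\ (j-1,q),\ \dots,\ (1,2),\ (0,q).$$

That is, halve the second entry, rounding up, until it equals $2$, and then lower the first entry. For $j=0$ the list consists of $(0,q)$ alone. The list has length $N\le C\ln m$. If $(j_2,a_2)$ directly follows $(j_1,a_1)$, then

$$\frac{a_1n^{j_1}}{a_2q^{j_2}}\le2\Big(\frac nq\Big)^j.\tag{5}$$

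Put $\eta=\kappa\epsilon/(2N)$, and use $s=\lceil\eta^{-2}\rceil$ in every step. In the first step take

$$\ell=1+\Big\lceil\frac{2\ln|\mathcal M|}{\kappa^2\epsilon^2q^{j+1}}\Big\rceil,$$

which lowers the score by at most $\kappa\epsilon+\eta$. In every later step take

$$\ell=\big\lceil2^{r+2}s\,(n/q)^j/\eta^2\big\rceil,$$

which by (5) lowers the score by at most $2\eta$. The total loss is at most $2\kappa\epsilon$.

The last predictor needs no advice, and averaging over its internal randomness turns it into a rule. It uses at most

$$C\Big(\frac{\ln|\mathcal M|}{\epsilon^2q^{j+1}}+\frac{N^5}{\epsilon^4}\Big(\frac nq\Big)^j\Big)$$

data sets, whatever the prior. Since $q>m/(2r)$, Lemma 3 and (2) give the first claim.

For the second claim we use the theorem of Haussler (1995). A class of VC dimension at most $h$ has a subclass of size at most $e(h+1)(2e/\delta)^h$ such that every model differs from some member of the subclass on at most a fraction $\delta$ of $\mathcal T$. Apply the first claim to this subclass, with $\delta$ and the accuracy both equal to $\epsilon/2$. ∎

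### 4.4 The optimal number of data sets

Theorem 3 with $j=1$, together with (1) and Theorem 1, gives the following.

**Corollary 1 (DAGs).** *For $n\ge n_0$, $\epsilon\le\epsilon_0$ and $1\le d\le n$,*

$$\frac c{\epsilon^2}\Big(\frac nm+\frac{nd}{m^2}\Big)\le k^*(\mathcal G_d,\epsilon)\le C\Big(\frac{nd\ln(en/d)}{\epsilon^2m^2}+\frac nm\,\frac{\ln^5m}{\epsilon^4}\Big).$$

*In particular, if also $m\le\epsilon^2n/\ln^5n$, then the class of all DAGs has*

$$k^*(\mathcal G_n,\epsilon)=\Theta\Big(\frac{n^2}{\epsilon^2m^2}\Big).$$

With this many data sets, a pair of variables is observed together $O(\epsilon^{-2})$ times on average. Only a fraction $O(\epsilon^{-2}(m/n)^{r-2})$ of the tuples is ever observed. For $r\ge3$, fixed $\epsilon$ and $m=o(n)$, almost all predictions thus concern variables that never occurred together in a data set.

Note also that up to logarithms, the in-degree has no effect on the number of data sets as long as $d\le m$.

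**Corollary 2 (worst case for given VC dimension).** *For $n\ge n_0$, $\epsilon\le\epsilon_0$ and $1\le h\le n^r$,*

$$\frac{c\,\Lambda(h)}{\epsilon^2}\le\max_{\mathcal M}k^*(\mathcal M,\epsilon)\le C\,(1+\Lambda(h))\,\frac{\ln^5m}{\epsilon^4},$$

*where the maximum is over classes of VC dimension at most $h$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 3 with a $j\le r-1$ such that $n^j\le h\le n^{j+1}$. Both $h/m^{j+1}$ and $(n/m)^j$ are then at most $1+\Lambda(h)$. ∎

## 5 Revisiting the training error

Janzing et al. (2023) propose to search for any model that agrees with the observed tests, and to trust it because its class is small. We now show how far this principle reaches. The positive part is the known blocking argument, which we include for completeness.

**Lemma 6 (blocking).** *For every class and every source,*

$$\mathbb E\max_{M\in\mathcal M}|\hat L(M)-L_\nu(M)|\le\sqrt{\frac{\ln(2|\mathcal M|)}{2k\lfloor m/r\rfloor}}+\frac1{2\sqrt k}.$$

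*Proof.* For each data set, draw $\lfloor m/r\rfloor$ independent uniform tuples from $\mathcal T$ and map their entries into $S$ by a uniformly random injection. The resulting tuples are independent and uniform on $\mathcal T$. Given the data, the expected error rate of $M$ on them is $\hat L(M)$.

Condition on the functions $F_1,\dots,F_k$ behind the data sets, and let $\bar L(M)$ be the average over $i$ of the fraction of $\mathcal T$ on which $F_i\ne Q_M$. By Jensen's inequality and Hoeffding's maximal inequality, $\mathbb E\max_M|\hat L(M)-\bar L(M)|$ is at most the first term.

For every $M$, the difference $|\bar L(M)-L_\nu(M)|$ is at most half the mean of $|\frac1k\sum_iF_i-f_\nu|$ over $\mathcal T$. This bound has expectation at most $1/(2\sqrt k)$. ∎

For $\mathcal G_d$ and fixed accuracy, the training error is thus reliable after $O(nd\ln n/m)$ data sets. In the following range, only the logarithm can be saved.

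**Theorem 4 (a DAG that fits and does not predict).** *For every $\delta\in(0,1)$ there are $c,n_0>0$, depending only on $r$ and $\delta$, with the following property. Let*

$$n\ge n_0,\qquad\ln^2n\le d\le\min(\sqrt n,\,n/m),\qquad1\le k\le c\,\frac{nd}m.$$

*Then there is a $G\in\mathcal G_d$ such that, for $k$ data sets from its noiseless source $\nu$, with probability at least $1-\delta$ some $G'\in\mathcal G_d$ has*

$$\hat L(G')\le\delta\qquad\text{and}\qquad L_\nu(G')\ge1-\delta.$$

*If moreover $dm(d+m)\le cn$, then $G'$ can be chosen with $\hat L(G')=0$.*

*Proof.* Let $\sigma=\delta^2/(8r)$ and $c=\min(\sigma/3,\,\delta/(16r^2))$. Fix a set $U\subset V$ of size $\lceil\sigma n\rceil\le2\sigma n$.

**The true DAG.** In $G$, the nodes of $U$ are isolated. Among the other nodes, $r-1$ form a complete DAG and are parents of all remaining nodes outside $U$. Two nodes outside $U$ are then either adjacent or have $r-1$ common parents, which $r-2$ conditioning variables cannot all block. Hence $Q_G(x,y,Z)=+1$ if and only if $x,y\notin U$.

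**The wrong DAG.** Group the data sets into batches of $\lceil d/m\rceil$, the last one possibly smaller. There are at most $2cn\le|U|$ batches. Let $E_i$ be the set of variables occurring in batch $i$, so that $|E_i|\le d+m$. Choose distinct nodes $u_i\in U$, and let $G'$ consist of the arrows from $u_i$ to all of $E_i\setminus U$. This DAG has two layers, with $U$ on top.

The number of data sets containing a given variable is binomial with mean at most $cd$. It reaches $d$ with probability at most $(ec)^d\le2^{-d}$. So with probability at least $1-n2^{-d}\ge1-\delta/2$, every variable lies in at most $d$ data sets. In that case $G'\in\mathcal G_d$.

**Test error.** If $d\le m$, the batches are single data sets, and the fraction of pairs with a common parent in $G'$ is at most $km^2/n^2\le c$. If $d>m$, this fraction is at most $2cn(2d)^2/n^2\le8c$.

Consider a tuple that avoids $U$ and in which no two entries have a common parent in $G'$. By Lemma 1, $G'$ predicts $-1$ on it, whereas $G$ gives $+1$. Therefore

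$$L_\nu(G')\ge1-2r\sigma-8c\binom r2\ge1-\delta.$$

**Training error.** In an observed tuple that avoids $U$, the nodes $x$ and $y$ have a common parent $u_i\notin Z$. Both DAGs then give $+1$. The expected fraction of observed tuples that meet $U$ is at most $2r\sigma=\delta^2/4$. By Markov's inequality, $\hat L(G')\le\delta$ with probability at least $1-\delta/4$.

**Exact fit.** Let $dm(d+m)\le cn$, and suppose that every variable lies in at most $d$ data sets. The data sets that meet $E_i$ contain at most $|E_i|\,dm\le cn$ variables in total. Since $|U|\ge3cn$, we can choose the distinct nodes $u_i$ greedily so that $u_i$ lies in no data set that meets $E_i$.

Now take any observed tuple $(x,y,Z)$. If $x\in U$, no child of $x$ lies in the same data set, so both DAGs give $-1$ by Lemma 1. The same holds if $y\in U$. Otherwise $x$ and $y$ have a common parent that lies outside their data set, and both DAGs give $+1$. ∎

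**Example 3 (the size of the gap).** Let $d=m=\lfloor\sqrt n\rfloor$. By Corollary 1, $O(\sqrt n\ln^5n)$ data sets suffice for any fixed accuracy. Yet a small training error certifies nothing until there are $\Omega(n)$ of them. If instead $d=m$ is a small constant times $n^{1/3}$, then $O(n^{2/3}\ln^5n)$ data sets suffice, while even a perfect fit to $cn$ data sets can be wrong almost everywhere.

The wrong DAG explains each batch of studies by a common cause of its own. It can do so because it is chosen after the variable sets are known. The source is fixed beforehand, and this is what the proof of Theorem 3 exploits.

## 6 Conclusions

For uniformly random data sets of $m$ variables and tests of fixed order, we have determined how far the count of Janzing et al. (2023) can be lowered. For the class of all DAGs and $m\le\epsilon^2n/\ln^5n$, it drops by a factor of order $m^2$ and no further. For the sparse classes of Theorem 4, bounds on the training error gain only a factor $m$, up to logarithms. There, the choice among well-fitting DAGs is worth a further factor of about $\min(d,m)$.

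Several questions remain open. We do not know an efficient rule that attains Theorem 3, or whether its factor $\ln^5m$ can be removed. Theorem 4 does not cover the class of all DAGs, for which every minimizer of the training error might be nearly optimal. Finally, our upper bound assumes uniformly chosen variable sets, and our lower bounds do not apply to rules that use the raw samples.

## References

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. *Computational Complexity Conference*, 2016.

L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello, and D. Janzing. Self-compatibility: Evaluating causal discovery without ground truth. arXiv:2307.09552, 2023.

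A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

R. Impagliazzo, R. Shaltiel, and A. Wigderson. Reducing the seed length in the Nisan–Wigderson generator. *Combinatorica*, 26, 2006.

D. Janzing. Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206, 2018.

D. Janzing, P. M. Faller, and L. C. Vankadara. Reinterpreting causal discovery as the task of predicting unobserved joint statistics. arXiv:2305.06894, 2023.

O. Kuželka, Y. Wang, and S. Schockaert. VC-dimension based generalization bounds for relational learning. arXiv:1804.06188, 2018.

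N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 49, 1994.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17, 2016.

D. Schkoda, P. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625, 2024.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.*, 11, 2010.

A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27, 2007.

L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 48, 2001.

I. Tsamardinos, S. Triantafillou, and V. Lagani. Towards integrative causal analysis of heterogeneous data sets and studies. *J. Mach. Learn. Res.*, 13, 2012.

Y. Wang, Z.-C. Guo, and J. Ramon. Learning from networked examples. arXiv:1405.2600, 2014.

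D. Zhou, T. Cai, and J. Lu. Multi-source learning via completion of block-wise overlapping noisy matrices. arXiv:2105.10360, 2021.
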